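\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}

\title[Multi-point stabilization with nonlocal B.C.]
{Best decay rates for the heat equation with nonlocal boundary conditions and multi-point feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the best exponential decay rate $\rho_n$ of $y_t=y''+cy$ on $(0,\pi)$ when one boundary condition is prescribed and $y(t,0)$ is a static linear combination of $n$ interior values of the state, with free positions and gains. For the condition $y'(0)+y'(\pi)+\alpha y(\pi)=0$, $\alpha>0$, we prove $\lceil n/2\rceil^2\le\rho_n+c\le(4n+3)^2$. For the Dirichlet or Neumann condition at $\pi$, $\rho_n$ is exactly the $(n+1)$-th open-loop eigenvalue, and the feedback with the optimal spectrum is unique. If an integral term with a polynomial kernel is added to any of these three conditions, a quadratic upper bound persists. For a Baire-generic smooth kernel, however, $\rho_n$ exceeds any preassigned sequence infinitely often. For the first condition and a generic continuous kernel, $\rho_n$ also falls infinitely often below any preassigned sequence tending to infinity.
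\end{abstract}

\maketitle

\section{Introduction of the problem}

In \cite{M}, Munteanu considers the equation
\begin{equation}\label{e1}
\left\{\begin{array}{l}
y_t-y''-cy=f(t,x,y),\quad t>0,\ x\in(0,\pi),\\[1mm]
V(y(t)):=\int_0^\pi[y\,dh_1+y'\,dh_2]=0,\\[1mm]
U(y(t)):=\int_0^\pi[y\,dh_3+y'\,dh_4]=0,\\[1mm]
y(0,x)=y_o(x),
\end{array}\right.
\end{equation}
where $c>0$ and the $h_i$ have bounded variation. The functional $U$ is given, and $V$ is a controller, to be chosen so that
\begin{equation}\label{e2}
\|y(t)\|_{L^2}\le Ce^{-\rho t}\|y_o\|_{L^2},\quad t\ge0.
\end{equation}
In the main example of \cite{M}, every rate $\rho$ is obtained with $V(y)=y(0)-\int_0^\pi wy\,dx$, where $w$ is built from $\sqrt{\rho+c}+O(1)$ eigenfunctions. This controller reads the state on the whole interval.

The class \eqref{e1} also contains the controllers for which $h_1$ is a step function and $h_2=0$. We call
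\begin{equation}\label{e3}
V(y)=y(0)+\sum_{j=1}^na_jy(\xi_j),\qquad a_j\in\mathbb R,\quad 0<\xi_1<\dots<\xi_n<\pi,
\end{equation}
an \emph{$n$-point feedback}. Zero gains are allowed, and we put $a_0=1$, $\xi_0=0$. We ask how far the result of \cite{M} can be improved in this direction, that is, how few point values suffice for a given rate. Let $\rho_n(U)$ be the supremum of the real $\rho$ such that, for some $n$-point feedback, all solutions of \eqref{e1} with $f=0$ satisfy \eqref{e2}.

The design in \cite{M} was extended to delayed inputs in \cite{M2}. Quantitative modal feedbacks for local boundary conditions are given in \cite{XXZ}, and gains computed on a grid appear in the backstepping method of \cite{BK}. With a dynamic observer a single point measurement is enough \cite{KF}, so it matters that \eqref{e3} is static. A thermostat with one sensor, which loses stability at high gain, is studied in \cite{GM}. The closest sharp spectral results that we know of concern Brownian motion with jump boundary. There, if both boundary values equal the average of $y$ against a probability measure, the spectral gap is the second Dirichlet eigenvalue \cite{LLR,KW}. In \eqref{e3} the gains have any sign and size, and the points may cluster. We know of no earlier determination of $\rho_n$, or of its order of growth, even for the Dirichlet condition.

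Our lower bounds on the number of points rest on the P\'olya--Szeg\H{o} count of the zeros of an exponential polynomial \cite{PS}. The same count is used for delay equations in connection with dominant roots of maximal multiplicity \cite{MBN}. Multiple roots are also known to arise as optimizers for polynomial families \cite{BGMO}, and they do so here.

We begin with the main example of \cite{M}, namely
\begin{equation}\label{e4}
\left\{\begin{array}{l}
y_t-y''-cy=f(t,x,y),\quad y(0,x)=y_o(x),\\[1mm]
y(t,0)+\sum_{j=1}^na_jy(t,\xi_j)=0,\\[1mm]
U^\alpha(y(t)):=y'(t,0)+y'(t,\pi)+\alpha y(t,\pi)=0,
\end{array}\right.
\end{equation}
with $\alpha>0$. We show that, for $f=0$, the number of points needed is of order exactly $\sqrt\rho$ (Theorem \ref{t1}). In Section \ref{s3} we solve the problem exactly for $U^D(y)=y(\pi)$ and $U^N(y)=y'(\pi)$. We then show that the square root law is destroyed by a generic integral term in the prescribed condition.

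\section{Multi-point stabilization of the equation \eqref{e4}}\label{s2}

We write $\|\cdot\|$ for the norm of $L^2(0,\pi)$. The first lemmas are stated for all the conditions used in the paper:
\begin{equation}\label{e5}
U(y)=U_q(y):=U^0(y)-\int_0^\pi qy\,dx,\qquad U^0\in\{U^\alpha,U^D,U^N\},
\end{equation}
with $q\in L^2(0,\pi)$ real. We set $\nu=0$ if $U^0=U^D$, and $\nu=1$ otherwise.

For $\lambda=k^2\in\mathbb C$ let $C_\lambda(x)=\cos kx$, $S_\lambda(x)=k^{-1}\sin kx$, and
\[
\phi_\lambda(x):=U(S_\lambda)C_\lambda(x)-U(C_\lambda)S_\lambda(x)=U\Big(\frac{\sin k(\,\cdot-x)}{k}\Big).
\]
Then $-\phi_\lambda''=\lambda\phi_\lambda$ and $U(\phi_\lambda)=0$. For any continuous linear functional $V$ on $C^\infty[0,\pi]$, the characteristic determinant of the pair $(U,V)$ is the entire function
\[
\Delta(\lambda):=V(\phi_\lambda)=V(C_\lambda)U(S_\lambda)-V(S_\lambda)U(C_\lambda).
\]
Put $\mu(U,V):=\inf\{\re\lambda:\Delta(\lambda)=0\}$. We call the pair \emph{$\gamma$-free} if $\Delta$ has no zero in $H_\gamma:=\{\re\lambda\le\gamma\}$.

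For large $\lambda$ we write $\lambda=-z^2$, with $z$ in $\Sigma:=\{|\arg z|\le3\pi/8\}$, and use the solutions $e_0(x)=e^{-zx}$ and $e_\pi(x)=e^{-z(\pi-x)}$. A change of basis gives
\begin{equation}\label{e6}
E(z):=2z^{1-\nu}e^{-\pi z}\Delta(-z^2)=V(e_0)u_\pi(z)-V(e_\pi)u_0(z),
\end{equation}
where $u_0=z^{-\nu}U(e_0)$ and $u_\pi=z^{-\nu}U(e_\pi)$. Since $\|e_0\|+\|e_\pi\|\le C|z|^{-1/2}$,
\begin{equation}\label{e7}
u_\pi(z)\to1\quad\text{and}\quad u_0(z)=O(1)\qquad\text{as }z\to\infty\text{ in }\Sigma,
\end{equation}
uniformly for bounded $\|q\|$.

\begin{lemma}\label{l1}
Let $V$ be an $n$-point feedback, and let $\mathbb Ay=-y''$ on
$\{y\in H^2(0,\pi):U(y)=V(y)=0\}$.
Then $-\mathbb A$ generates an analytic semigroup on $L^2(0,\pi)$. The spectrum of $\mathbb A$ is the zero set of $\Delta$, and it has finitely many points in each $H_\gamma$. Consequently,
\begin{equation}\label{e8}
\rho_n(U)+c=\sup\{\mu(U,V):V\text{ is an $n$-point feedback}\}.
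\end{equation}
\end{lemma}

\begin{proof}
By variation of constants, $\lambda$ is an eigenvalue if $\Delta(\lambda)=0$, and lies in the resolvent set otherwise. For $g\in L^2$ and large $z\in\Sigma$, the function $y_g(x)=\frac1{2z}\int_0^\pi e^{-z|x-\xi|}g(\xi)d\xi$ solves $z^2y-y''=g$, and
\[
\|y_g\|\le C|z|^{-2}\|g\|,\qquad \|y_g\|_\infty+|z|^{-1}\|y_g'\|_\infty\le C|z|^{-3/2}\|g\|.
\]
Impose $V(y)=z^{-\nu}U(y)=0$ on $y=y_g+\beta_0e_0+\beta_\pi e_\pi$. Since $V(e_0)\to1$ and $V(e_\pi)\to0$, this linear system has bounded coefficients, and its determinant $E(z)$ tends to $1$. Hence $|\beta_0|+|\beta_\pi|\le C|z|^{-3/2}\|g\|$, and
\[
\|(z^2+\mathbb A)^{-1}\|\le C|z|^{-2}\quad\text{for large }z\in\Sigma.
\]
So $\mathbb A$ is sectorial, and it is densely defined because $L^2$ is reflexive. The zeros of $\Delta$ in $H_\gamma$ form a bounded, hence finite, set. Finally, the growth bound of an analytic semigroup equals its spectral bound \cite{EN}, which gives \eqref{e8}.
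\end{proof}

The next lemma allows us to modify a controller. It concerns determinants only, so the intermediate functionals to which we apply it need not define well-posed problems.

\begin{lemma}\label{l2}
Let $(U,V)$ be $\gamma$-free. Suppose that the determinants of the pairs $(U_\varepsilon,V_\varepsilon)$ converge to $\Delta$ locally uniformly as $\varepsilon\to0$. Suppose also that there is $R$ such that $E_\varepsilon(z)\ne0$ for $z\in\Sigma$, $|z|\ge R$ and all small $\varepsilon$. Then $(U_\varepsilon,V_\varepsilon)$ is $\gamma$-free for small $\varepsilon$.

In particular, for a fixed $n$-point feedback $V$, $n\ge0$, the set of $(q,w)\in L^2\times L^2$ for which $(U_q,\,V+\int_0^\pi w\,\cdot\,dx)$ is $\gamma$-free is open.
\end{lemma}

\begin{proof}
The set $H_\gamma\setminus\{-z^2:z\in\Sigma,\ |z|\ge R\}$ is bounded, and $|\Delta|$ has a positive minimum on its closure. This proves the first statement. In the second one, $E(z)\to1$ uniformly for bounded $\|q\|+\|w\|$.
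\end{proof}

We shall use the following result \cite[Part III, Problem 206.2]{PS}. Let
\begin{equation}\label{e9}
g(k)=\sum_{l=1}^Lp_l(k)e^{i\omega_lk},\qquad-\pi=\omega_1<\dots<\omega_L=\pi,
\end{equation}
where the $p_l$ are nonzero polynomials, and let $K=\sum_l(1+\deg p_l)$. Then $g$ has at least $2r-K+1$ zeros, counted with multiplicity, in the strip $|\re k|\le r$.

\begin{lemma}\label{l3}
If $k^s\Delta(k^2)$ has the form \eqref{e9} for an integer $s\ge0$, then $\mu(U,V)\le\frac14(K+s-1)^2$.
\end{lemma}

\begin{proof}
Let $r>0$ and $r^2<\mu(U,V)$. In the strip $|\re k|\le r$ we have $\re k^2\le r^2$. The only possible zero of $k^s\Delta(k^2)$ there is therefore the origin, with multiplicity $s$. So $s\ge2r-K+1$.
\end{proof}

We now describe the controller for \eqref{e4}. Given an integer $m\ge1$, put
\[
x_j=\frac{j\pi}m,\qquad b_j=\Big(1-\frac jm\Big)\binom{2m}{j},\qquad j=0,\dots,m-1.
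\]
Differentiating the identity
\[
(2+2\cos\theta)^m=\binom{2m}m+2\sum_{j=0}^{m-1}\binom{2m}j\cos(m-j)\theta
\]
and taking $\theta=k\pi/m$, we get
\begin{equation}\label{e10}
g_m(k):=\sum_{j=0}^{m-1}b_j\sin k(\pi-x_j)=\sin\frac{k\pi}m\,\Big(2+2\cos\frac{k\pi}m\Big)^{m-1}.
\end{equation}
The zeros of $g_m(k)/k$ are the nonzero multiples of $m$. For $0\le\eta\le1$ and $0<h<\pi/(2m)$, we define the $(2m-1)$-point feedback
\begin{equation}\label{e11}
\begin{aligned}
V_{\eta,h}(y):={}&y(0)-(1-\eta)y(\pi-h)\\
&+\sum_{j=1}^{m-1}\Big[b_jy(x_j)+\frac{b_j+b_{m-j}}{\alpha}\cdot\frac{y(x_j+h)-y(x_j)}h\Big].
\end{aligned}
\end{equation}

\begin{theorem}\label{t1}
For every $\alpha>0$ and $n\ge1$,
\[
\lceil n/2\rceil^2\le\rho_n(U^\alpha)+c\le(4n+3)^2.
\]
Moreover, if $\rho+c<m^2$, then the feedback \eqref{e11} gives the decay \eqref{e2} for $f=0$, provided that first $\eta>0$ and then $h>0$ are taken small enough.
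\end{theorem}

\begin{remark}
Let $N(\rho)$ be the least number of points with which the rate $\rho>0$ can be obtained for $f=0$. Then
\[
\tfrac14\big(\sqrt{\rho+c}-3\big)\le N(\rho)\le2\sqrt{\rho+c}+1.
\]
Thus each mode used in \cite{M} can be traded for about two point values, and no choice of positions and gains saves more than a constant factor.
\end{remark}

\begin{proof}
For $U=U^\alpha$ we have
\[
\phi_\lambda(x)=\cos kx+\cos k(\pi-x)+\frac\alpha k\sin k(\pi-x).
\]
For an $n$-point feedback, the function $k\Delta(k^2)=\sum_{j=0}^na_jk\phi_\lambda(\xi_j)$ has its frequencies among $\pm\xi_j$ and $\pm(\pi-\xi_j)$. There are at most $4n+3$ of them, and the coefficients have degree at most one. The frequencies $\pm\pi$ come only from $j=0$, so they are present. Lemma \ref{l3}, with $s=1$ and $K\le8n+6$, gives the upper bound.

For the construction, fix $\gamma<m^2$. Let $V_{\eta,0}$ be the limit of \eqref{e11} as $h\to0$. We have $\phi_\lambda'(x)+\phi_\lambda'(\pi-x)=-\alpha[\cos kx+\cos k(\pi-x)]$. Therefore
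\[
\phi_\lambda(x)+\frac{\phi_\lambda'(x)+\phi_\lambda'(\pi-x)}\alpha=\frac\alpha k\sin k(\pi-x),
\]
and also $\phi_\lambda(0)-\phi_\lambda(\pi)=\frac\alpha k\sin k\pi$. Since $\pi-x_j=x_{m-j}$, it follows that $V_{0,0}(\phi_\lambda)=\alpha g_m(k)/k$. By \eqref{e10}, the pair $(U^\alpha,V_{0,0})$ is $\gamma$-free.

The sum in \eqref{e11} is bounded, uniformly in $h$, by a multiple of the $C^1$ norm of $y$ on $[\frac\pi{2m},\pi-\frac\pi{2m}]$. Up to exponentially small terms, $u_\pi=1+\alpha/z$ and $u_0=-1$. Hence, for some $\delta>0$ and uniformly in $\eta$ and $h$,
\[
E_{\eta,h}(z)=1+\frac\alpha z-(1-\eta)e^{-hz}+O(e^{-\delta|z|}),\qquad z\in\Sigma,\ |z|\ge1.
\]
For $h=0$ the main term is $\eta+\alpha/z$. Its modulus is at least $\alpha/|z|$, because $\re(1/z)>0$. By Lemma \ref{l2}, $(U^\alpha,V_{\eta,0})$ is $\gamma$-free for small $\eta>0$. For such a fixed $\eta$ we have $|E_{\eta,h}(z)|\ge\eta-O(1/|z|)$, uniformly in $h$. By Lemma \ref{l2} again, $(U^\alpha,V_{\eta,h})$ is $\gamma$-free for small $h>0$. Lemma \ref{l1} gives the decay, and the choice $m=\lceil n/2\rceil$ gives the lower bound on $\rho_n$.
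\end{proof}

The semilinear equation is treated by the usual fixed point argument.

\begin{theorem}\label{t2}
Let $f$ be measurable, with $f(t,x,0)=0$ and
\[
|f(t,x,y)-f(t,x,\tilde y)|\le C(|y|+|\tilde y|)^{\beta-1}|y-\tilde y|\quad\text{for some }1<\beta<5.
\]
Let $U$ be as in \eqref{e5}, let $V$ be an $n$-point feedback, and let $0<\rho<\mu(U,V)-c$. Then, for $\|y_o\|$ small enough, \eqref{e1} has a global mild solution satisfying \eqref{e2}. In particular, at most $2\sqrt{\rho+c}+1$ points give this conclusion for \eqref{e4}.
\end{theorem}

\begin{proof}
Let $T(t)=e^{t(c-\mathbb A)}$ and $\kappa(t)=1+t^{-1/4}$. Analyticity and the inequality $\|y\|_\infty\le C(\|y\|^{3/4}\|y''\|^{1/4}+\|y\|)$ show that $|T(\cdot)y_o|_*\le C\|y_o\|$, where
\[
|y|_*:=\sup_{t>0}e^{\rho t}\big(\|y(t)\|+\kappa(t)^{-1}\|y(t)\|_\infty\big).
\]
If $|y|_*,|\tilde y|_*\le R$, then
\[
\|f(s,\cdot,y(s))-f(s,\cdot,\tilde y(s))\|\le CR^{\beta-1}e^{-\rho s}\ell(s)\,|y-\tilde y|_*,
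\]
with $\ell(s)=(\kappa(s)e^{-\rho s})^{\beta-1}$. The function $\ell$ is decreasing and integrable on $(0,\infty)$. Splitting the integral at $t/2$ gives $\int_0^t\kappa(t-s)\ell(s)ds\le C\kappa(t)$. So the Duhamel map has Lipschitz constant $CR^{\beta-1}$ on the ball $|y|_*\le R$. For $R=2C\|y_o\|$ small, it is a contraction of this ball.
\end{proof}

\section{Other examples of prescribed boundary conditions}\label{s3}

\noindent{\bf 1) The Dirichlet and Neumann conditions.} Put $r=n+1$ if $U=U^D$, and $r=n+\frac12$ if $U=U^N$. Then $r^2-c$ is the $(n+1)$-th eigenvalue of $-y''-cy$ with $y(0)=U(y)=0$.

\begin{theorem}\label{t3}
Let $U=U^D$ or $U=U^N$. Then $\rho_n(U)=r^2-c$. Exactly one $n$-point feedback satisfies $\mu(U,V)=r^2$. Its points are $\xi_j=j\pi/r$, and its gains are
\[
a_j=\Big(1-\frac j{n+1}\Big)\binom{2n+2}j\ \text{ for }U^D,\qquad a_j=\binom{2n+1}j\ \text{ for }U^N.
\]
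\end{theorem}

\begin{remark}
For example, the linear equation with $y(t,\pi)=0$ is exponentially stabilizable by an $n$-point feedback if and only if $c<(n+1)^2$. The best feedbacks with one and two points are $y(0)=-2y(\frac\pi2)$ and $y(0)=-4y(\frac\pi3)-5y(\frac{2\pi}3)$.
\end{remark}

\begin{proof}
Let $s=1$ for $U^D$ and $s=0$ for $U^N$. Then $g(k):=k^s\Delta(k^2)$ equals
\[
\sum_{j=0}^na_j\sin k(\pi-\xi_j)\quad\text{or}\quad\sum_{j=0}^na_j\cos k(\pi-\xi_j),
\]
respectively. For the stated feedbacks, $g$ equals $g_{n+1}$ from \eqref{e10}, or $4^n\cos^{2n+1}\frac{k\pi}{2n+1}$. In both cases $\mu=r^2$, and $g$ has a zero of order $2n+1$ at $r$.

Now let $V$ be any $n$-point feedback with $\mu(U,V)\ge r^2$. It suffices to show that $V$ is the stated one. Put $K=2n+2$, so that $2r=K-1+s$, and write
\[
g(r+i\tau)=\sum_{l=1}^Kd_le^{-\omega_l\tau},\qquad-\pi=\omega_1<\dots<\omega_K=\pi,\quad d_1d_K\ne0.
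\]
Let $p\ge0$ be the order of vanishing of $g$ at $r$. By the Vandermonde determinant, $p\le K-1$, and equality forces all the $d_l$ to be nonzero.

In the strip $|\re k|\le r$ we have $\re k^2<r^2$, except at $k=\pm r$. Hence the zeros of $g$ in this strip are $0$, of order $s$, and $\pm r$, of order $p$. In particular, $G(\tau):=\tau^{-p}g(r+i\tau)$ does not vanish on $\mathbb R$. Let $\Theta$ be the increment of its argument from $-\infty$ to $+\infty$.

Apply the argument principle to $g$ on the rectangle with vertices $\pm r\pm iT$, indented inwards at $\pm r$. Let $T\to\infty$ and let the indentations shrink. Each horizontal side contributes $2\pi r$, and each indentation contributes $-p\pi$. Since $g$ is even or odd, each vertical side contributes $\Theta$. Thus $4\pi r+2\Theta-2p\pi=2\pi s$, that is,
\begin{equation}\label{e12}
\Theta=-\pi(K-1-p).
\end{equation}

Suppose that $d_l/d_1\notin\mathbb R$ for some $l$. Then
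\[
\im\big(\overline{d_l}\,g(r+i\tau)\big)=\tau^p\im\big(\overline{d_l}\,G(\tau)\big)
\]
is a nontrivial real combination of at most $K-1$ real exponentials. By Rolle's theorem it has at most $K-2$ real zeros, counted with multiplicity. On the other hand, the limit of $\arg(\overline{d_l}G)$ at $+\infty$ is not in $\pi\mathbb Z$. By \eqref{e12}, this argument passes through $K-1-p$ different multiples of $\pi$. Together with the factor $\tau^p$, this gives at least $K-1$ zeros, a contradiction.

So all the ratios $d_l/d_1$ are real. Then $\Theta=0$, so $p=K-1$, and all the $d_l$ are nonzero. The ratio corresponding to the frequency $\xi_j-\pi$ is $a_je^{ir\xi_j}$, so $r\xi_j\in\pi\mathbb Z$. There are exactly $n$ such points in $(0,\pi)$, whence $\xi_j=j\pi/r$. Finally, the difference between $g$ and the function belonging to the stated feedback is a sum of at most $K-2$ exponentials with a zero of order at least $K-1$. It therefore vanishes identically.
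\end{proof}

\noindent{\bf 2) Integral conditions with a polynomial kernel.} These include the condition $y(\pi)=\alpha\int_0^\pi y\,dx$ of \cite[Section 3]{M}.

\begin{theorem}\label{t4}
Let $U_q$ be as in \eqref{e5}, with $q$ a polynomial of degree at most $D$. Then $\rho_n(U_q)+c\le4(D+3)^2(n+1)^2$.
\end{theorem}

\begin{proof}
Let $F(k)=U_q(e^{ik\,\cdot})$. Integration by parts gives $k^{D+1}F(k)=p_0(k)+p_1(k)e^{ik\pi}$, where $p_0,p_1$ are polynomials, $\deg p_0\le D+2$ and $\deg p_1=D+1+\nu$. Moreover,
\[
2ik\Delta(k^2)=\sum_{j=0}^na_j\big[F(k)e^{-ik\xi_j}-F(-k)e^{ik\xi_j}\big].
\]
As before, the frequencies $\pm\pi$ come only from $j=0$. Lemma \ref{l3} applies with $s=D+2$ and $K\le(4n+3)(D+3)$.
\end{proof}

\noindent{\bf 3) Integral conditions with a generic kernel.} The constant in Theorem \ref{t4} depends on the degree of $q$ and not on its size. The reason is the following. Differentiating $U_q(y(t))=0$ in time $d$ times expresses $\int_0^\pi q^{(2d)}y\,dx$ through derivatives of $y$ at the endpoints. If $q^{(2d)}$ happens to be proportional to a stabilizing kernel, then $O(d)$ points near the endpoints can replace a distributed controller, however fast that controller is. The genericity argument is in the spirit of MacLane's entire function with dense derivatives \cite{Mac}.

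We call $\lambda$ a \emph{fixed eigenvalue} of $U$ if $U(C_\lambda)=U(S_\lambda)=0$. Such a $\lambda$ is a zero of $\Delta$ for every $V$. Part (ii) of the next lemma is classical pole shifting, as in \cite{T,M}. We prove it in the form we need.

\begin{lemma}\label{l4}
Let $q$ be a real polynomial.
\begin{itemize}
\item[(i)] For all but countably many $t\in\mathbb R$, $U_{q+t(\pi-x)}$ has no fixed eigenvalue.
\item[(ii)] If $U_q$ has no fixed eigenvalue, then for every $\gamma$ there is a real polynomial $w$ such that $(U_q,Y)$ is $\gamma$-free, where $Y(y)=y(0)+\int_0^\pi wy\,dx$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $L(y)=\int_0^\pi(\pi-x)y\,dx$. A fixed eigenvalue of $U_q-tL$ is a zero of the determinant of $(U_q,L)$. For this pair, \eqref{e6} and \eqref{e7} give $zE(z)\to\pi$, so the zeros form a countable set. The functions
\[
L(C_\lambda)=\frac{1-\cos k\pi}{k^2},\qquad L(S_\lambda)=\frac{k\pi-\sin k\pi}{k^3}
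\]
have no common zero. Hence each $\lambda$ is a fixed eigenvalue for at most one $t$.

(ii) Write $a(\lambda)=U_q(C_\lambda)=-\phi_\lambda'(0)$ and $b(\lambda)=U_q(S_\lambda)=\phi_\lambda(0)$. By Lemma \ref{l1} with $n=0$, $b$ has finitely many zeros in $H_\gamma$. Let $P_0$ be the real monic polynomial with these zeros and multiplicities, and let $P_1(\lambda)=(\lambda-\gamma-1)^{\deg P_0}$. By assumption, $a\ne0$ at the zeros of $P_0$.

For $\sigma\in\mathbb C$, let $\psi_\sigma$ solve $\psi''+\sigma\psi=-q$, with $(\psi(\pi),\psi'(\pi))$ equal to $(1,-\alpha)$, $(0,-1)$ or $(1,0)$ for $U^\alpha$, $U^D$ or $U^N$, respectively. By Green's formula, $\int_0^\pi\psi_\sigma(y''+\sigma y)dx-U_q(y)$ is a linear combination of $y(0)$ and $y'(0)$. Testing with $C_\sigma$ and $S_\sigma$ shows that it equals $-a(\sigma)y(0)-b(\sigma)y'(0)$. For $y=\phi_\lambda$ we obtain
\[
(\sigma-\lambda)\int_0^\pi\psi_\sigma\phi_\lambda\,dx=b(\sigma)a(\lambda)-a(\sigma)b(\lambda).
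\]
Define the real smooth function
\[
w_0(x)=\sum_{P_0(\sigma_0)=0}\ \Res_{\sigma=\sigma_0}\frac{P_1(\sigma)\psi_\sigma(x)}{P_0(\sigma)a(\sigma)}.
\]
Since $b/P_0$ is entire, for $P_0(\lambda)\ne0$ we have
\[
\int_0^\pi w_0\phi_\lambda\,dx=b(\lambda)\sum_{P_0(\sigma_0)=0}\ \Res_{\sigma=\sigma_0}\frac{P_1(\sigma)}{P_0(\sigma)(\lambda-\sigma)}=b(\lambda)\Big(\frac{P_1(\lambda)}{P_0(\lambda)}-1\Big).
\]
With the kernel $w_0$, the determinant is therefore $bP_1/P_0$, which has no zero in $H_\gamma$. By Lemma \ref{l2}, we may replace $w_0$ by a nearby polynomial.
\end{proof}

\begin{lemma}\label{l5}
Let $q_0$ be a real polynomial with $q_0^{(2d)}=0$, $d\ge0$, such that $U_{q_0}$ has no fixed eigenvalue. For every $\gamma$ there is a real polynomial $W$ such that
\[
\rho_{4d+4}(U_{q_0+\varepsilon W})+c>\gamma\quad\text{for all small }\varepsilon>0.
\]
\end{lemma}

\begin{remark}
The number of points does not depend on $\gamma$. One may take $q_0=0$ and $d=0$, since the formulas above show that $\phi_\lambda\not\equiv0$ for $U^\alpha$, $U^D$ and $U^N$. So, for each rate, there is an arbitrarily small polynomial kernel for which four points suffice.
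\end{remark}

\begin{proof}
Take $w$ and $Y$ from Lemma \ref{l4}(ii), and a real polynomial $W$ with $W^{(2d)}=w$. Put $q=q_0+\varepsilon W$. By Lemma \ref{l2}, $(U_q,Y)$ is $\gamma$-free for small $\varepsilon>0$. We fix such an $\varepsilon$, take $U=U_q$, and set $M=2d+2$.

\emph{Step 1. Removing the integral.} Since $\phi_\lambda^{(2d)}=(-\lambda)^d\phi_\lambda$, we have $U_q(\phi_\lambda^{(2d)})=0$. We integrate by parts $2d$ times and use $q^{(2d)}=\varepsilon w$. This gives $\int_0^\pi w\phi_\lambda\,dx=B(\phi_\lambda)$ for all $\lambda$, where
\[
B(y):=\frac1\varepsilon\Big(U^0(y^{(2d)})-\sum_{l=0}^{2d-1}(-1)^l\big[q^{(l)}y^{(2d-1-l)}\big]_0^\pi\Big).
\]
The functional $B$ involves only derivatives of order at most $M-1$ at $0$ and $\pi$.

\emph{Step 2. Making the endpoint $0$ dominant.} Let $\partial=d/dx$, and for $\eta>0$ put
\[
Y_\eta(y)=\big((1-\eta\partial)^My\big)(0)+\int_0^\pi wy\,dx.
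\]
In $\Sigma$ we have $|1+\eta z|\ge\max(1,|1-\eta z|)$. So \eqref{e6} and \eqref{e7} give $E_\eta(z)=(1+\eta z)^M(1+o(1))$ as $z\to\infty$, uniformly in $\eta$. By Lemma \ref{l2}, we can fix $\eta>0$ such that $(U_q,Y_\eta)$ is $\gamma$-free. By Step 1, the determinant is unchanged when $Y_\eta$ is replaced by
\[
V_0(y):=\big((1-\eta\partial)^My\big)(0)+B(y)=\big(P(-\partial)y\big)(0)+\big(Q(\partial)y\big)(\pi).
\]
Here $P$ and $Q$ are real polynomials with $\deg P=M>\deg Q$.

\emph{Step 3. Passing to point values.} For $0<h\le1/M$, let $\partial_h^\pm y(x)=\pm(y(x\pm h)-y(x))/h$ and
\[
V_h(y):=\big(P(-\partial_h^+)y\big)(0)+\big(Q(\partial_h^-)y\big)(\pi-h).
\]
As $h\to0$, the determinant of $(U_q,V_h)$ converges locally uniformly to that of $(U_q,V_0)$. Put $\zeta=(1-e^{-hz})/h$. Then $-\partial_h^+e_0=\zeta e_0$ and $\partial_h^-e_\pi=\zeta e_\pi$, and in $\Sigma$
\[
\tfrac12\min(\re z,1/h)\le\frac{1-e^{-h\re z}}h\le|\zeta|\le|z|.
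\]
The points near $\pi$ contribute $O(|z|^Me^{-(\pi-1)\re z})$ to $V_h(e_0)$, and the points near $0$ contribute as much to $V_h(e_\pi)$. Thus, as $z\to\infty$ in $\Sigma$ and uniformly in $h$,
\[
E_h(z)=P(\zeta)u_\pi(z)-Q(\zeta)e^{-hz}u_0(z)+o(1).
\]
If $|z|\ge R$ and $h\le1/R$, with $R$ large, then $|\zeta|$ is large. The first term then dominates, because $\deg P>\deg Q$. By Lemma \ref{l2}, $(U_q,V_h)$ is $\gamma$-free for small $h$.

The functional $V_h$ involves $y(0)$, with coefficient $P(1/h)\ne0$, and the values at the $2M=4d+4$ interior points $jh$ and $\pi-jh$, $1\le j\le M$. So $V_h/P(1/h)$ is the required feedback.
\end{proof}

\begin{theorem}\label{t5}
Let $(A_n)$ and $(B_n)$ be real sequences tending to $+\infty$.
\begin{itemize}
\item[(a)] Let $U^0$ be $U^\alpha$, $U^D$ or $U^N$, and let $X$ be the real space $C[0,\pi]$ or $C^\infty[0,\pi]$. For all $q$ in a dense $G_\delta$ subset of $X$,
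\[
\rho_n(U_q)>A_n\quad\text{for infinitely many }n.
\]
\item[(b)] Let $U^0=U^\alpha$. For all $q$ in a dense $G_\delta$ subset of $C[0,\pi]$, the conclusion of {\rm(a)} holds and, in addition,
\[
\rho_n(U_q)<B_n\quad\text{for infinitely many }n.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Take $A_n=e^{e^n}$ and $B_n=\log n$. Then there are arbitrarily small continuous perturbations $q$ of the condition in \eqref{e4} for which every rate can still be obtained, but $N(\rho)\le\log\log\rho$ along one sequence $\rho\to\infty$, and $N(\rho)>e^\rho$ along another.
\end{remark}

\begin{proof}
(a) By \eqref{e8} and Lemma \ref{l2}, the set
\[
\mathcal O_J=\bigcup_{n\ge J}\{q\in X:\rho_n(U_q)>A_n\}
\]
is open. By Lemma \ref{l4}(i), the polynomials $q_0$ for which $U_{q_0}$ has no fixed eigenvalue are dense in $X$. Given such a $q_0$, choose $d$ with $q_0^{(2d)}=0$ and $n=4d+4\ge J$. Lemma \ref{l5}, with $\gamma=A_n+c$, shows that $q_0$ lies in the closure of $\mathcal O_J$. So each $\mathcal O_J$ is dense, and Baire's theorem applies to $\bigcap_J\mathcal O_J$.

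(b) Let $\mathcal F$ be the set of kernels of the form $\varepsilon\sqrt x+\tilde q$, with $\varepsilon\ne0$ and $\tilde q\in C^\infty[0,\pi]$, that have a real fixed eigenvalue.

\emph{Step 1. $\mathcal F$ is dense in $C[0,\pi]$.} The functions $q_1=\varepsilon\sqrt x+\tilde q$ are dense, so fix one of them. The equation $2k\cos\frac{k\pi}2+\alpha\sin\frac{k\pi}2=0$ has arbitrarily large real roots. For such a root put $\chi_1=\cos k(x-\frac\pi2)$ and $\chi_2=\sin k(x-\frac\pi2)$. Then
\[
U^\alpha(\chi_1)=\alpha\cos\frac{k\pi}2=O(1/k),\qquad U^\alpha(\chi_2)=0.
\]
By the Riemann--Lebesgue lemma, $U_{q_1}(\chi_1)$ and $U_{q_1}(\chi_2)$ tend to $0$ as $k\to\infty$. The functions $\chi_1,\chi_2$ are orthogonal, and their squared norms tend to $\pi/2$. So the kernel
\[
q_1+\sum_{l=1}^2\frac{U_{q_1}(\chi_l)}{\|\chi_l\|^2}\chi_l
\]
has the fixed eigenvalue $k^2$, and it tends to $q_1$ uniformly.

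\emph{Step 2. Let $q_*\in\mathcal F$ and $V(y)=\sum_{j=1}^L(p_j(\partial)y)(t_j)$, with $L\ge1$, distinct $t_j\in[0,\pi]$ and nonzero polynomials $p_j$. Then the determinant of $(U_{q_*},V)$ is not identically zero.}

Let $\Lambda$ be the compactly supported distribution obtained by applying $V$ to the function $x\mapsto U_{q_*}(\chi(\,\cdot-x))$, for $\chi\in C^\infty(\mathbb R)$. Then $\Lambda(\sin k\,\cdot)=k\Delta(k^2)$. If $\Delta\equiv0$, the Fourier transform of $\Lambda$ is even, and so is $\Lambda$. Outside a finite set, $\Lambda$ coincides with the function
\[
s\mapsto-\sum_{j=1}^L\big(p_j(\partial)q_*\big)(s+t_j),
\]
where $q_*$ is extended by zero outside $[0,\pi]$. The derivative of this function has a finite left limit at every point. Because of the term $\varepsilon\sqrt x$, it is unbounded as $s\downarrow-t_1$. This is impossible for an even function.

\emph{Step 3. Let $q_*\in\mathcal F$ have the real fixed eigenvalue $\lambda_*$. For each $n$, we have $\rho_n(U_q)+c\le\lambda_*+1$ in a neighbourhood of $q_*$.}

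Otherwise, there are $q_i\to q_*$ and $n$-point feedbacks $V_i$ such that $(U_{q_i},V_i)$ is $(\lambda_*+1)$-free. We expand $V_i$ in divided differences at its points, and multiply it by a constant, so that
\[
V_i(y)=\sum_{l=0}^nc_{il}\,y[\xi_{i0},\dots,\xi_{il}],\qquad\max_l|c_{il}|=1.
\]
Along a subsequence, $c_{il}\to c_l$ and the points converge. Let $V$ be the limit functional, in which points may be repeated. It is nonzero, since $V(x^l)=c_l$ for the first $l$ with $c_l\ne0$. So it has the form considered in Step 2.

By the Hermite--Genocchi integral formula for divided differences, the determinants of $(U_{q_i},V_i)$ converge locally uniformly to that of $(U_{q_*},V)$. The limit vanishes at $\lambda_*$, but not identically. By Hurwitz's theorem, the determinant of $(U_{q_i},V_i)$ has a zero in $|\lambda-\lambda_*|<1$ for large $i$, a contradiction.

To conclude, let $J$ and $q_*\in\mathcal F$ be given, and choose $n\ge J$ with $B_n>\lambda_*+1-c$. By Step 3, $q_*$ is an interior point of $\bigcup_{n\ge J}\{q:\rho_n(U_q)<B_n\}$. By Step 1, the interior of this set is dense. It remains to intersect these interiors with the sets $\mathcal O_J$.
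\end{proof}

\section{Conclusions}

For the main example of \cite{M}, the distributed controller can be replaced by a static feedback of $O(\sqrt\rho)$ interior point values, and for the linear equation this order cannot be lowered. For the Dirichlet and Neumann conditions, the best rate and the best feedback are explicit. No such law holds for the whole class \eqref{e1}. Arbitrarily small continuous integral terms in the prescribed condition can make the necessary number of points grow as slowly as we like along one sequence of rates, and as fast as we like along another.

Two questions are left open. Theorem \ref{t1} determines $N(\rho)$ only up to an asymptotic factor of $8$. We also do not know whether $\rho_n(U_q)$ is finite for every $n$ and every kernel $q$. By Theorems \ref{t4} and \ref{t5}(b), it is finite for polynomial kernels and, when $U^0=U^\alpha$, for generic continuous ones. Finally, the gains were unrestricted throughout, and we make no claim about their size or about the constant $C$ in \eqref{e2}.

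\end{document}
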